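# Population protocols for leader election and exact majority: the cost of irrevocable decisions and of recovery from bad schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

In a population protocol, $n$ anonymous nodes with $s$ states each interact in random pairs. Leader election and exact majority can be solved without error using polylogarithmic time and polylogarithmically many states. In the known fast protocols, however, a node may have to retract its answer, and an unlucky schedule usually hands the computation over to a slow back-up protocol. We ask whether these two features can be removed.

The first cannot. Even if $n$ is known exactly, a node needs $\Omega(n/(s^6\log^2 n))$ expected parallel time to announce, with zero probability of error, that it is the leader. The same bound holds for announcing the majority opinion when the input is unanimous.

For the second, we study the *recovery time*: the largest expected stabilization time from a reachable configuration. An always-correct leader election protocol that works for both $n/2$ and $n$ nodes has recovery time $\Omega(n/s^6)$. The factor two is sharp. For every large $m$, one protocol with $O(\log^7 m)$ states has recovery time $O(\log^2 m)$ for all sizes $m\le n<2m$. For exact majority, a polynomial upper bound on $n$ suffices for $O(\log^2 n)$ states and $O(\log^2 n)$ recovery time. Given such an upper bound, we also determine which Presburger predicates admit polylogarithmic recovery time with polylogarithmically many states.

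The lower bounds are $n^{1-o(1)}$ whenever $s=n^{o(1)}$, and they allow randomized transitions. They use a configuration that maximizes the product of the shifted state counts. Our protocols are deterministic and distinguish the initiator of an interaction from the responder.

## 1 Introduction

A population protocol [5] has a set $Q$ of $s$ states and a transition rule. In each step the scheduler draws an ordered pair of distinct nodes uniformly at random, the *initiator* and the *responder*, and both update their states. *Time* is the number of steps divided by $n$, so all times are multiples of $1/n$. A protocol may be designed for one population size or for a range of sizes. The number $s$ counts all of its states, including those used only in unlikely executions.

A *configuration* is a multiset of states, written as a vector $x\in\mathbb N^Q$. We write $x\Rightarrow x'$, and call $x'$ *reachable* from $x$, if some sequence of interactions leads from $x$ to $x'$. Logarithms are binary, and w.h.p. means with probability $1-O(1/n)$.

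In *leader election* all nodes start in the same state, and a configuration is correct if exactly one node is in a leader state. In *exact majority* each node starts with opinion $A$ or $B$, and a configuration is correct if every node outputs the more frequent input. More generally, the nodes may have to output a predicate of the vector $\mathbf x$ of input counts. A configuration is *stable* if it and all configurations reachable from it are correct. A protocol is *correct for size $n$* if it reaches a stable configuration with probability 1 on every input of that size.

Our questions come from the protocols of Bilke, Cooper, Elsässer and Radzik [9]. In their majority protocol, a node that has declared itself done may later fail. Their leader election protocol repeatedly tests whether the candidate is unique, but a declared leader may still lose a duel. Both protocols resort to a slow back-up when the fast part goes wrong. One might hope that a better test would make the declarations final, or that testing forever would make the back-up unnecessary. We formalize these two goals as follows.

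**Irrevocable decisions.** In an *irrevocable election* for size $n$, some states announce leadership, and no configuration reachable from the initial one has two nodes in such states. In *irrevocable majority* for size $n$, some states announce $A$, and none of them can appear when $B$ is the majority. We measure the time until the first announcement.

**Recovery time.** The *recovery time* for size $n$ is the maximum, over all configurations reachable from an input of size $n$, of the expected time to reach a stable configuration. Equivalently, an adversary controls the execution for a finite period, and time is measured from the moment the scheduler becomes random. The adversary cannot corrupt states.

### 1.1 Previous work

The protocols of [9] use $O(\log^2 n)$ states and time, and need only a polynomial upper bound on $n$. Expected time $O(\log n)$ has since been achieved with $O(\log\log n)$ states for leader election [8] and with $O(\log n)$ states for majority [16]. Near-linear lower bounds on the stabilization time of leader election hold for constantly many states [17] and, for monotone protocol families, up to $\frac12\log\log n$ states [1]. Fast stable majority needs $\Omega(\log n)$ states under monotonicity and output dominance [2]. These arguments lose factors exponential in $s$.

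Chen, Cummings, Doty and Soloveichik [12] introduced the requirement of being fast from every reachable configuration, and called its failure a *speed fault*. For a constant number of states, they showed that speed faults can be avoided exactly for predicates that depend only on which inputs are present. In particular, majority is excluded. Condon, Emek and Harlev [13] study running times of reaction networks under adversarial scheduling. Doty and Eftekhari [15] rule out termination for uniform protocols with dense initial configurations. Their result does not cover protocols that know $n$.

Self-stabilization asks for recovery from arbitrary configurations, reachable or not. For leader election it needs exact knowledge of $n$ and at least $n$ states [11], and linear time if the protocol is silent [10]. Loosely stabilizing protocols [21] can recover in $O(\log^2 n)$ time with $O(\log\log n)$ states [18], but they keep the leader only for a limited time.

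### 1.2 Our contributions

We prove two lower bounds in which the loss is polynomial in $s$.

- Irrevocable election, and irrevocable majority on the unanimous input, need $\Omega(n/(s^6\log^2 n))$ expected time (Corollary 1). This holds under the ordinary random scheduler, even for protocols designed for a single $n$.
- A leader election protocol that is correct for sizes $n/2$ and $n$ has recovery time $\Omega(n/s^6)$ for size $n$ (Theorem 2). The theorem exhibits a slow reachable configuration. It does not say how likely a random execution is to enter it.

In both settings, polylogarithmic time requires $n^{1/6-o(1)}$ states, whereas $O(\log\log n)$ states suffice for ordinary stable election. We know of no earlier polynomial time bound for either requirement that applies to $\log^2 n$ states.

For polylogarithmically many states, both election bounds are tight up to polylogarithmic factors. Pairwise duels recover in $O(n)$ time. When $n$ is a power of two, merging equal powers of two until one node holds $n$ is an irrevocable election with $O(\log n)$ states and $O(n\log n)$ expected time. We do not claim that the exponent 6 is optimal.

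On the positive side, Theorem 5 gives $O(\log^2 m)$ recovery time with $O(\log^7 m)$ states for all sizes $m\le n<2m$. Thus a range of sizes $[m,M]$ admits leader election with $\mathrm{polylog}\,m$ states and recovery time **if and only if $M<2m$**. A factor of two plays a similar role in anonymous rings [19]. Majority needs only a polynomial upper bound on $n$ (Theorem 3), and Theorem 4 classifies all Presburger predicates in that setting.

Several ingredients are borrowed. Doubling a configuration and looking for an interaction between two rare states goes back to [12, 17]. The product that we maximize is Nash's bargaining product [20]. Realizing a formal sum of transitions with a buffer of spare nodes is a standard device [7, 14]. The new step is to show that the maximizer of this product constrains the random executions of a *larger* population.

Our majority protocol is a variant of the Split-Join protocol of Alistarh et al. [1], with a new analysis. The time bound proved in [1] is $O(\log^3 n)$, and the simulations in [9] suggested $\Theta(\log^2 n)$. Our election protocol also uses decaying timers as in [3, 21], streaks of initiator roles as in [4], and restarts as in [9].

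## 2 Lower bounds for protocols with $s$ states

In this section transitions may be randomized, and symmetric protocols are a special case. A *transition* is a pair $(\rho,\pi)$ of two-element multisets such that two nodes in the states $\rho$ can move to the states $\pi$ in one interaction. All proofs are in the Appendix.

### 2.1 Assigning weights to the states

Put $L=10s^2$. Fix a configuration $x_0$ and a positive integer $\alpha_q$ for each state $q$. Among the finitely many configurations reachable from $x_0$, let $c$ maximize

$$\Psi(x)=\prod_{q\in Q}(x_q+L)^{\alpha_q}.$$

Define the *weight* of a state and of a non-negative vector by

$$w_q=\frac{\alpha_q}{c_q+L},\qquad \|x\|=\sum_{q\in Q}w_qx_q .$$

A state is *light* if $w_q\le 1/(2L)$, and *heavy* otherwise. We use the same words for nodes in these states. The maximality of $c$ means that a part of $c$ with small weight cannot gain much weight under any schedule.

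**Lemma 1.** *Let $u$ be a multiset with $\|u\|\le 1/2$.*

*(a) If $u\le c$ and $u\Rightarrow g$, then $\|g\|\le 2\|u\|$.*

*(b) If all states in $u$ are light, then $u\le c$.*

### 2.2 Analysis of a larger population

Now start the protocol in a configuration $y$ of $n$ nodes, where $n$ may exceed the size of $c$. We assume the following for some $W\ge1$.

> $(*)$ $\|y\|\le W$, and every heavy state present in $y$ is present in $c$ and has weight at most $1/4$.

Call a pair of states *available* if it is held by two distinct nodes in some configuration reachable from $c$. We will show that for a long time only available pairs interact.

Consider a finite execution from $y$ in which no two heavy nodes interact. Some nodes belong to *families*. Initially each heavy node is the only member of its own family. When a member interacts, its partner is light. Each of the two nodes then belongs to that family if its new state is heavy, and to no family otherwise. Thus members are always heavy, although a heavy node need not be a member.

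Let $\Gamma$ be the sum, over all interactions of members, of the weight of the partner's state just before the interaction. An execution is *tame* if no two heavy nodes interact and $\Gamma\le1/4$.

**Lemma 2.** *Assume $(*)$. In a tame execution from $y$, every interacting pair of states is available, and the final configuration has weight at most $15W$.*

The proof replays each family separately inside $c$, and replays all other interactions at a reduced scale. Since the total weight stays bounded, there are few heavy nodes, and a random execution stays tame for a long time.

**Lemma 3.** *Assume $(*)$. The probability that the random execution from $y$ up to time $t$ is not tame is at most $2(300s^2W)^2\,t/n$.*

### 2.3 Irrevocable decisions

If a population produces a state quickly, then a much smaller population can produce it under some schedule.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $2\le m\le n$, and let $Q_m$ be the set of states occurring in configurations reachable from $m$ nodes in state $q_0$. If $n$ nodes start in $q_0$, then the probability that a state outside $Q_m$ appears by time $t$ is at most*

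$$C\,s^6\log^2 n\cdot\frac{nt}{m^2}.$$

**Corollary 1.** *For $n\ge5$, an irrevocable election with $s$ states needs $\Omega(n/(s^6\log^2 n))$ expected time. So does irrevocable majority when every node has input $A$.*

### 2.4 Recovery when two sizes are possible

Take $x_0$ to be a stable configuration of $n/2$ nodes. The adversary drives each half of the population to $c$. The two leaders then survive until an unavailable pair interacts.

**Theorem 2.** *Let $n\ge4$ be even, and let a leader election protocol with $s$ states be correct for size $n/2$. There is a configuration, reachable from the initial configuration of $n$ nodes, from which the number of leaders stays equal to two up to time $t$ with probability $1-O(s^6t/n)$. In particular, the recovery time for size $n$ is $\Omega(n/s^6)$.*

## 3 Exact majority with $O(\log^2 n)$ states and $O(\log^2 n)$ recovery time

Both of our protocols use an *account*, which is an integer stored jointly by the population. Fix an integer $J\ge1$. Each node holds a *value* from

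$$V=\{\,p-p' : p,p'\in\{0,1,2,4,\dots,2^J\}\,\}$$

and a list of at most $\kappa$ pending *terms*, each of the form $\pm2^j$ with $0\le j\le J$. The *balance* $\Sigma$ is the sum of all values and terms in the population.

A positive value can be written uniquely as $2^i-d$, where $d$ is zero or a power of two at most $2^{i-2}$. We call $2^i$ its *head* and $d$ its *tail*. A negative value has the head and tail of its absolute value. A value is *plain* if it is zero or its tail is zero.

> **Algorithm 1.** Update of an account. The initiator has value $x$ and the responder has value $y$.
>
> 1. *Deposit.* While $y$ is plain and the initiator's list contains a term $p$ with $py\le0$, remove the first such term and add it to $y$.
> 2. If $x>0$, write $x=2^i-d$ and apply the rule below that fits, if any. If $x<0$, do the same with all signs reversed.
>    - *Cancel.* If $y$ is plain and $y\le-2^i$, set $(x,y)\leftarrow(-d,\ y+2^i)$.
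>    - *Split.* If $y$ is plain, $-2^i<y\le0$ and $i\ge1$, set $(x,y)\leftarrow(2^{i-1}-d,\ 2^{i-1}+y)$.
>    - *Join.* If $y>0$ has the same tail $d\ne0$, the node with the larger head (the initiator in a tie) subtracts $d$ from its value, and the other node adds $d$.

These rules preserve the balance and keep all values in $V$. Deposits, cancellations and splits make progress but use up plain values. Joins replenish them.

Let $f$ be the piecewise linear function that vanishes on $(-\infty,0]$ and interpolates $f(2^i)=4^i$ for $i\ge0$. It is convex, with slope $1$ on $[0,1]$ and slope $3\cdot2^{i-1}$ on $[2^{i-1},2^i]$ for $i\ge1$. A node with value $x$ and $h$ positive terms *contributes*

$$f(x)+(3^h-1)4^J$$

to the potential $P^+$. The potential $P^-$ is defined in the same way with all signs reversed.

**Lemma 4.** *No update increases $P^+$ or $P^-$. Moreover:*

*(a) If the responder's value is plain and non-positive, then $P^+$ falls by at least a third of the initiator's contribution to it, unless that contribution is $1$.*

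*(b) If the responder's value is plain and positive, then $P^-$ falls by at least a third of the initiator's contribution to it.*

We do not know which sign the plain values will have, so we follow the product $P^+P^-$, with a small reward for plain values.

**Lemma 5.** *There is a constant $C_0$ such that, if $n\ge C_0J$ and $\Sigma\ge2n$, then for any initial contents of the account*

$$\Pr[\text{a negative value or term remains at time }t]\le(n3^\kappa4^J)^2\,e^{-t/(100J)}.$$

To decide an inequality $\mathbf a\cdot\mathbf x\ge0$ with integer coefficients, round the upper bound $N\ge n$ up to a power of two and let $2^J=4N$. A node with input $i$ starts with value $2$ and with $|a_i|$ terms equal to $\operatorname{sign}(a_i)\,4N$. A node with a non-zero value outputs true if and only if that value is positive. A node whose value is zero after an interaction copies its partner's output if the partner's value is non-zero, and otherwise keeps its own output. Exact majority is the case $\mathbf a=(1,-1)$, with ties going to $A$.

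**Theorem 3.** *Fix $\mathbf a$ and a constant $b\ge1$. For large $N$, this protocol has $O(\log^2 N)$ states and is correct for all sizes $N^{1/b}\le n\le N$. From every reachable configuration it stabilizes in $O(\log^2 N)$ time, w.h.p. and in expectation.*

Call a predicate *homogeneous* if it agrees, on all but finitely many inputs, with a Boolean combination of inequalities $\mathbf a\cdot\mathbf x\ge0$. Majority is homogeneous. Parity and "at least two nodes have input $A$" are not.

**Theorem 4.** *Let $\varphi$ be a fixed Presburger predicate.*

*(a) If $\varphi$ is homogeneous, then for each constant $b\ge1$ and large $N$, a protocol with $\mathrm{polylog}\,N$ states computes $\varphi$ with recovery time $O(\log^2 N)$ for all sizes $N^{1/b}\le n\le N$.*

*(b) Otherwise there are a constant $K\ge2$ and infinitely many $m$ such that every $s$-state protocol for $\varphi$ that is correct for sizes $m$ and $Km$ has recovery time $\Omega(m/s^6)$ for size $Km$.*

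## 4 Leader election for $m\le n<2m$ with $O(\log^2 m)$ recovery time

The protocol uses two accounts to compare the number of leaders with the population size. Whenever that number is not one, some node holds evidence of the error and keeps an alarm running. While the alarm is on, a node occasionally appoints itself and dismisses all other leaders. If it remains the only leader for long enough, the evidence disappears and the alarm stops for good.

### 4.1 Checking and resetting the number of leaders

Let $U=2^J$ be the least power of two that is at least $6m^2$, and let $a=\lceil U/m\rceil+2$. Each node has a leader *flag*, initially down. Let $k$ be the number of raised flags.

In account 1, each node starts with value $0$, and its terms are the powers of two in the binary expansion of $a$. In account 2, each node starts with value $-1$ and no terms. Raising a flag appends the term $-U$ to the node's first list and $+U$ to its second list. Lowering the flag appends the opposite terms. If a list still contains the term from the node's previous flag change, that term and the new one are both removed. In every reachable configuration the balances are therefore

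$$\Sigma_1=an-Uk,\qquad \Sigma_2=Uk-n. \tag{1}$$

A *witness* is a node with a negative value or term in either account.

Each node also has a *timer* in $\{0,\dots,2R\}$, initially $R$, and a *counter* in $\{0,\dots,\ell+I\}$, initially $0$. The parameters $R$, $I$ and $\ell$ are $O(\log m)$ and are fixed below. A node is *immune* if its counter is at least $\ell$ and less than $\ell+I$.

> **Algorithm 2.** One interaction of the leader election protocol.
>
> 1. Update both accounts by Algorithm 1.
> 2. Set both timers to $\max\{h-1,0\}$, where $h$ is the larger of the two.
> 3. Update the counters. An immune node adds one. A non-immune responder resets its counter to $0$. A non-immune initiator adds one if its counter is below $\ell$, and it *ticks* if the counter thereby reaches $\ell$.
> 4. If the initiator ticks and its timer is positive, it raises its flag (if it is down) and sets its timer to $2R$.
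> 5. A participant that is not immune and whose timer exceeds $R$ lowers its flag (if it is up).
> 6. A participant that is a witness and whose timer is below $R$ sets its timer to $R$.

By line 6, every witness in a reachable configuration has timer at least $R$.

The terms of $a$ leave their list in a fixed order, and each list contains at most one term from a flag change. So the two accounts need $O(J^3)$ and $O(J^2)$ states, and the whole protocol has $O(\log^7 m)$ states.

### 4.2 Analysis of the protocol

A configuration is *quiet* if it has no witness and all timers are zero.

**Lemma 6.** *Consider a reachable configuration with $m\le n<2m$. If $k\ne1$, there is a witness. If $k=1$, both balances are at least $2n$. If the configuration is quiet, it is stable.*

**Lemma 7.** *There are integers $\tau_1\le\tau_2$, $R$ and $I$, all $O(\log m)$, such that from any configuration the following hold with probability $1-o(1)$ throughout a period of $O(\log^2 m)$ time.*

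*(a) If some timer equals $h$ at time $t$, then all timers are at least $h-R+2$ at time $t+\tau_1$.*

*(b) For $j\in\{0,R\}$, if lines 4 and 6 set no timer above $j$ during $(t,t+\tau_2]$, then all timers are at most $j$ at time $t+\tau_2$.*

*(c) Each node has fewer than $I$ interactions in every interval of length $\tau_2$.*

Choose an integer $\tau=\Theta(\log^2 m)$ such that the bound of Lemma 5, with $\kappa=J+2$ and $t=\tau$, is at most $1/m$ for all $n<2m$. Choose $\ell$ so that

$$\tfrac1{400}<\tau m\,2^{-\ell-1}\le\tfrac1{200}.$$

We analyse a block of time $(0,6\tau]$ that starts in an arbitrary reachable configuration. A *run* consists of $\ell+1$ consecutive interactions of one node within the block, the first as responder and the others as initiator.

**Lemma 8.** *For large $m$, with probability at least $1/800$ the block contains exactly one run, and this run lies within $(2\tau,3\tau]$.*

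Such a block almost always ends in a quiet configuration, which gives the theorem.

**Theorem 5.** *For every large $m$, the protocol has $O(\log^7 m)$ states and is correct for all sizes $m\le n<2m$. From every reachable configuration, the probability that it has not stabilized by time $t$ is at most $2e^{-\Omega(t/\log^2 m)}$. In particular, its recovery time is $O(\log^2 m)$.*

## Appendix

### A.1 Proofs for Section 2

**Proof of Lemma 1:**

(a) The configuration $c-u+g$ is reachable from $c$, and hence from $x_0$. Put $\beta_q=u_q/(c_q+L)\in[0,1)$ and $\gamma_q=g_q/(c_q+L)$. Since $1-\beta_q+\gamma_q\ge(1-\beta_q)(1+\gamma_q)$, the maximality of $c$ gives

$$1\ge\frac{\Psi(c-u+g)}{\Psi(c)}\ge\prod_q(1-\beta_q)^{\alpha_q}\prod_q(1+\gamma_q)^{\alpha_q}\ge(1-\|u\|)(1+\|g\|).$$

Therefore $\|g\|\le\|u\|/(1-\|u\|)\le2\|u\|$.

(b) For a light state $q$ we have $L\le1/(2w_q)$. So $c_q\ge1/w_q-L\ge1/(2w_q)\ge u_q$. ∎

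**Proof of Lemma 2:**

*Step 1: replaying the families.* For a family $F$, let $u_F$ consist of the initial state of its founder and, for each interaction of a member, the partner's state just before that interaction. Let $g_F$ consist of the states of its members at the end and all light states produced by those interactions, with multiplicity.

We have $u_F\Rightarrow g_F$. To see this, repeat the family's transitions in order, using a fresh node as each partner and setting aside every node that ends an interaction in a light state.

The light part of $u_F$ has weight at most $\Gamma\le1/4$, so it is contained in $c$ by Lemma 1(b). By $(*)$, the founder's state is present in $c$ and has weight at most $1/4$. Hence $u_F\le c$ and $\|u_F\|\le1/2$. The replay can thus be performed inside $c$, so every pair that it uses is available. Lemma 1(a) gives $\|g_F\|\le2\|u_F\|$.

Write $y=y^{\rm light}+y^{\rm heavy}$. Let $z$ be $y^{\rm light}$ together with all light states produced by interactions of members. Let $M$ be the multiset of states of all members at the end. Summing over the families,

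$$\|z\|+\|M\|\le\|y^{\rm light}\|+2\|y^{\rm heavy}\|+2\Gamma\le3W. \tag{2}$$

*Step 2: the states of non-members.* Let $S_0$ be the set of light states. Obtain $S_{i+1}$ from $S_i$ by adding the products of every transition between a state of $S_i$ and a light state. By induction, each state of $S_i$ can be produced from at most $i+1$ light nodes. The sets stop growing by $i=s-1$. So each state of $S=\bigcup_iS_i$ can be produced from at most $s$ light nodes.

Call an interaction *free* if it involves no member. A non-member is light initially or at the moment it leaves a family, and it is light after any interaction with a member. Every free interaction has a light participant. By induction, all non-members always have states in $S$.

The pair of states in a free interaction can therefore be produced from at most $s+1$ light nodes. These have weight at most $(s+1)/(2L)\le1/2$, so they are contained in $c$. Thus this pair is available too, which proves the first claim.

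*Step 3: replaying the free interactions at a reduced scale.* Let $z'$ be the multiset of final states of the non-members, together with all partner states recorded in the multisets $u_F$. Accounting for every change to the states of the non-members gives

$$z'-z=\sum_{\text{free interactions }(\rho,\pi)}(\pi-\rho).$$

Put $\varepsilon=1/(12W)$. By Carathéodory's theorem, a non-negative combination of vectors in $\mathbb R^s$ is a non-negative combination of at most $s$ of them. Hence

$$\varepsilon(z'-z)=\sum_{j=1}^{r}\lambda_j(\pi_j-\rho_j),\qquad r\le s,\quad\lambda_j>0,$$

where each $(\rho_j,\pi_j)$ is the transition of some free interaction. Consider the multiset

$$v=\lceil\varepsilon z\rceil+\sum_{j=1}^r(\rho_j+\pi_j),$$

with the ceiling taken in each coordinate. Let a parameter $\theta$ increase from $0$ to $1$. Starting from $v$, apply transition $j$ whenever $\theta\lambda_j$ reaches a positive integer, breaking ties arbitrarily.

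At every point, transition $j$ has been applied $\theta\lambda_j-\delta_j$ times for some $\delta_j\in[0,1]$. The current vector is then

$$\big(\lceil\varepsilon z\rceil-\theta\varepsilon z\big)+\theta\varepsilon z'+\sum_j\big((1+\delta_j)\rho_j+(1-\delta_j)\pi_j\big)\ \ge\ \theta\varepsilon z'+\sum_j\rho_j .$$

So each scheduled transition is enabled, and at the end the vector is at least $\varepsilon z'$.

All states of $z$ are light. The remaining part of $v$ has at most $4s$ nodes, with states in $S$, and can be produced from at most $4s^2$ light nodes. Hence there is a multiset $u$ of light states with $u\Rightarrow g\ge\varepsilon z'$ and, by (2),

$$\|u\|\le\varepsilon\|z\|+\frac{s+4s^2}{2L}\le\frac14+\frac14 .$$

Lemma 1 gives $\varepsilon\|z'\|\le\|g\|\le1$, that is, $\|z'\|\le12W$. The final configuration is contained in $z'+M$, so by (2) its weight is at most $15W$. ∎

**Proof of Lemma 3:**

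Suppose the execution so far is tame. By Lemma 2, the number of heavy nodes is at most

$$H=2L\cdot15W=300s^2W.$$

The next step selects two heavy nodes with probability at most $H^2/n^2$. There are at most $H$ members, and the light nodes have total weight at most $15W$. So the expected increase of $\Gamma$ in the next step is at most

$$\frac{2H\cdot15W}{n(n-1)}\le\frac{60HW}{n^2}.$$

Stop the execution after $tn$ steps, or after the first step at which it ceases to be tame. The probability of stopping because two heavy nodes meet is at most $H^2t/n$. By Markov's inequality, the probability that the stopped value of $\Gamma$ exceeds $1/4$ is at most $240HWt/n\le H^2t/n$. ∎

**Proof of Theorem 1:**

Let $x_0$ consist of $m$ nodes in state $q_0$. Put $\alpha_{q_0}=\alpha=s\lceil\log n\rceil$, and $\alpha_q=1$ for all other states. If $m<4\alpha L$, then $m=O(s^3\log n)$, and for large $C$ the claimed bound is at least $1$ as soon as $nt\ge1$. So assume $m\ge4\alpha L$.

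From $\Psi(c)\ge\Psi(x_0)$ we obtain

$$(c_{q_0}+L)^\alpha(m+L)^{s-1}\ge(m+L)^\alpha L^{s-1}.$$

Since $(m+L)/L\le n$ and $n^s\le2^\alpha$, this implies $c_{q_0}+L\ge m/2$. Thus $w_{q_0}\le2\alpha/m\le1/(2L)$, and $q_0$ is light.

The configuration of $n$ nodes in state $q_0$ therefore satisfies $(*)$ with $W=2\alpha n/m$. An available pair produces only states of $Q_m$. By Lemmas 2 and 3, a state outside $Q_m$ appears by time $t$ with probability $O(s^4W^2t/n)$, which is the claimed bound. ∎

**Proof of Corollary 1:**

Take $m=\lceil n/2\rceil-1$. If $Q_m$ contained a state announcing leadership, two disjoint groups of $m$ nodes could each produce it. For majority, let $q_0$ be the input state of $A$. If $Q_m$ contained a state announcing $A$, then $m$ nodes with input $A$ could produce it while the other $n-m>m$ nodes have input $B$.

In both cases no announcing state lies in $Q_m$. By Theorem 1, there is a constant $c'>0$ such that, with probability at least $1/2$, no announcement is made by time $c'n/(s^6\log^2 n)$. ∎

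**Proof of Theorem 2:**

Let $x_0$ be a stable configuration reachable from the initial configuration of $n/2$ nodes, and put $\alpha_q=1$ for all $q$. The configuration $y=2c$ is reachable with $n$ nodes and has two leaders. Every weight is at most $1/L\le1/4$, and $\|y\|\le2s$. So $(*)$ holds with $W=2s$.

Any transition on an available pair can be applied in a configuration reachable from $x_0$. There is exactly one leader before and after that application, so the transition preserves the number of leaders. By Lemmas 2 and 3, the number of leaders stays equal to two up to time $t$ with probability at least $1-2(600s^3)^2t/n$. This is at least $1/2$ for $t\le n/(1200s^3)^2$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 4:**

By symmetry, it is enough to examine deposits of positive terms and the rules for $x>0$.

- *Deposit.* Suppose the initiator has $h\ge1$ positive terms. Its contribution to $P^+$ is at most $3^h4^J$ and falls by $2\cdot3^{h-1}4^J$. The responder's contribution grows by at most $4^J$. So $P^+$ falls by at least $3^{h-1}4^J$. The value $y$ increases, so $P^-$ does not grow.
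- *Cancel.* Both new values are non-positive, so $P^+$ falls by $f(x)$. Their absolute values sum to at most $|y|$. Since $f$ is convex and $f(0)=0$, the potential $P^-$ does not grow.
- *Split.* Both new values are non-negative, so $P^-$ does not grow. They contribute at most $f(2^{i-1}-d)+f(2^{i-1})=2\cdot4^{i-1}-3\cdot2^{i-2}d=f(x)/2$ to $P^+$.
- *Join.* Both values stay positive and stay within their linear pieces of $f$. The amount $d$ moves to the piece whose slope is not larger, so $P^+$ does not grow.

For (a), suppose first that the initiator has a positive term. Such a term is deposited, either at once or after one negative term has been deposited on $y=0$. If the initiator has no positive term, then $y$ is still plain and non-positive after line 1, and any $x\ge2$ cancels or splits. In the remaining cases the contribution is $0$ or $1$.

For (b), a negative term is deposited if there is one. Otherwise line 1 does nothing, and any $x<0$ cancels or splits. In particular, $x=-1$ cancels because $y\ge1$. ∎

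**Proof of Lemma 5:**

We always have $P^+\ge\Sigma\ge2n$ and $P^\pm\le n3^\kappa4^J$. Nodes whose contribution is $1$ account for at most half of $P^+$.

Let $Z^-$ and $Z^+$ be the numbers of non-positive and of positive plain values. Put $Z=Z^-+Z^+$ and $\zeta=Z/n$. Consider one step from a configuration with $P^->0$. By Lemma 4, the expected relative decreases of $P^+$ and $P^-$ are at least

$$\frac{Z^--1}{6n^2}\qquad\text{and}\qquad\frac{Z^+-1}{3n^2}, \tag{3}$$

respectively. Let $r\in[0,1]$ be the factor by which $P^+P^-$ changes. Neither potential grows, so $1-r$ is at least each of the two relative decreases. Since $\max\{Z^-,Z^+\}\ge Z/2$,

$$\mathbf E[1-r]\ge\frac{\zeta}{12n}-\frac1{6n^2}. \tag{4}$$

The expected number of participants with plain values is $2\zeta$, which bounds the expected loss in $Z$. The other $n-Z$ values fall into at most $2J$ classes according to sign and tail. Two values from the same class join and create at least one plain value. By the Cauchy–Schwarz inequality this has probability at least $(1-\zeta)^2/(2J)-1/n$. Thus

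$$\mathbf E[\Delta Z]\ge\frac1{2J}-3\zeta-\frac1n. \tag{5}$$

Define $Y=P^+P^-e^{-Z/(36n)}$, and put $\xi=\Delta Z/(36n)$, so that $|\xi|\le1/(18n)$. The step multiplies $Y$ by

$$re^{-\xi}\le r-\xi+(1-r)|\xi|+\xi^2 .$$

By (4) and (5), the expectation of this factor is at most

$$1-\frac{\zeta}{12n}-\frac1{36n}\Big(\frac1{2J}-3\zeta\Big)+O(n^{-2})=1-\frac1{72Jn}+O(n^{-2}).$$

For $n\ge C_0J$ this is at most $1-1/(100Jn)$. Once $P^-=0$, the quantity $Y$ stays zero. So at time $t$ we have $\mathbf E[Y]\le(n3^\kappa4^J)^2e^{-t/(100J)}$. While a negative value or term remains, $Y\ge1$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 3:**

Here $\kappa=O(1)$ and $J=O(\log N)$, so there are $O(\log^2 N)$ states. The balance is always $4N\,\mathbf a\cdot\mathbf x+2n$. It is at least $2n$ if the inequality holds, and at most $-2n$ otherwise. The rules are symmetric in the sign, so assume the first case.

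By Lemma 5, from any reachable configuration all negative values and terms disappear in $O(\log^2 N)$ time w.h.p. From then on, under every schedule, positive values stay positive and no output changes to false. It remains to correct the outputs of the nodes with value zero, whose number can no longer grow.

While at least $n/2$ values are zero, (3) shows that each step reduces $P^+$ in expectation by a fraction of at least $1/(24n)$. Since $2n\le P^+\le n3^\kappa4^J$, this stage ends in $O(\log N)$ time w.h.p. Afterwards at least half of the values are positive, and w.h.p. every remaining node meets one of them within $O(\log n)$ time. The configuration is then stable.

This bound holds from every reachable configuration. Repeating it gives the bound on the expectation and correctness with probability 1. ∎

**Proof of Theorem 4:**

For (a), run the protocol of Theorem 3 in parallel for each of the constantly many inequalities. For large $N$, the finitely many exceptional inputs lie outside the range of sizes.

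For (b), quantifier elimination for Presburger arithmetic writes $\varphi$ as a Boolean combination of inequalities $\mathbf a\cdot\mathbf x\ge e$ and linear congruences. Let $K\ge2$ be a common multiple of the moduli that exceeds every $|e|$. At the input $K\mathbf x$, each congruence has a truth value independent of $\mathbf x$. Each inequality becomes $\mathbf a\cdot\mathbf x\ge0$ if $e\le0$, and $\mathbf a\cdot\mathbf x>0$ if $e>0$.

So $\mathbf x\mapsto\varphi(K\mathbf x)$ is homogeneous. As $\varphi$ is not, infinitely many inputs satisfy $\varphi(\mathbf x)\ne\varphi(K\mathbf x)$.

Take such an input, of size $m$. Let $x_0$ be a stable configuration reachable from it, and put $\alpha_q=1$ for all $q$. The configuration $Kc$ is reachable from the input $K\mathbf x$ and satisfies $(*)$ with $W=Ks$. Every state of $c$, and every state produced by an available pair, has the output $\varphi(\mathbf x)$, which is wrong for $K\mathbf x$. By Lemmas 2 and 3, with probability at least $1/2$ all outputs stay wrong for $\Omega(m/s^6)$ time. ∎

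### A.3 Proofs for Section 4

**Proof of Lemma 6:**

We use (1). If $k=0$, then $\Sigma_2=-n<0$. If $k\ge2$, then

$$\Sigma_1\le(U/m+3)(2m-1)-2U=6m-3-U/m<0.$$

A negative balance implies that there is a witness. If $k=1$, then $\Sigma_1\ge(U/m+2)n-U\ge2n$ and $\Sigma_2\ge6m^2-n\ge2n$.

A quiet configuration has no witness, so $k=1$. In any interaction from such a configuration, line 1 creates no negative value or term, by Lemma 4. Line 2 leaves the timers at zero, so lines 4–6 do nothing. The configuration stays quiet and keeps its leader. ∎

**Proof of Lemma 7:**

We use the standard broadcast bound [6, Lemma 2]. There is a constant $C_1\ge1$ such that a message held by one node, and passed on in every interaction, reaches all nodes within $C_1\log n$ time with probability at least $1-n^{-4}$. Put

$$\tau_1=\lceil C_1\log(2m)\rceil,\qquad R=22\tau_1+1,\qquad\tau_2=4R,\qquad I=12\tau_2 .$$

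We show that each claim fails with probability $O(n^{-4})$ for a fixed starting step and a fixed node. A union bound over the $O(n^2\log^2 m)$ choices then proves the lemma.

(a) A *chain* from a node $v$ is a sequence of interactions, in increasing order of time, in which the first involves $v$ and each later one shares a node with its predecessor. The probability that $(t,t+\tau_1]$ contains a chain from $v$ of length $R-1$ is at most

$$\binom{\tau_1n}{R-1}\Big(\frac4n\Big)^{R-1}\le\Big(\frac{4e}{22}\Big)^{22\tau_1}\le n^{-4}.$$

Suppose that there is no such chain and that a message from $v$ reaches every node in this interval. Follow the message to any given node and stay there until time $t+\tau_1$, recording all interactions of the current carrier. They form a chain, so there are at most $R-2$ of them. Each lowers the carried timer value by at most one.

(b) Let $X$ be the sum of $4^h$ over all timers $h>j$. Line 2 at least halves the participants' share of $X$. Each node participates with probability $2/n$, so line 2 multiplies $X$ by at most $1-1/n$ in expectation. Define $X$ to be zero from the first moment at which line 4 or 6 sets a timer above $j$. Then $X>0$ at time $t+\tau_2$ with probability at most $n4^{2R}e^{-4R}\le n^{-4}$.

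(c) A node has at least $I$ interactions in $\tau_2n$ steps with probability at most $(2e\tau_2/I)^I\le2^{-I}\le n^{-4}$. ∎

**Proof of Lemma 8:**

Condition on the sequence of unordered pairs in the block. The orientations of the interactions are then independent fair coins. A *candidate* is a node together with $\ell+1$ of its consecutive interactions in the block. There are at most $12\tau n$ candidates, and at least $2\tau n-\ell n\ge\tau n$ of them lie within $(2\tau,3\tau]$. Each is a run with probability $p=2^{-\ell-1}$.

If two distinct candidates are both runs, their sets of last $\ell$ interactions are disjoint. For different nodes this holds because an interaction has only one initiator. For the same node, an overlap would make the node both initiator and responder in the first interaction of the later run. So two given candidates are both runs with probability at most $2^{-2\ell}=4p^2$.

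A given candidate is therefore the only run with probability at least $p-12\tau n\cdot4p^2$. Put $\mu=\tau np$, so that $1/400<\mu<1/100$. Summing over the candidates within $(2\tau,3\tau]$ gives probability at least $\mu(1-48\mu)\ge1/800$. ∎

**Proof of Theorem 5:**

Consider a block that starts in any reachable configuration. For large $m$ we have $\tau_2\le\tau/2$ and $\ell+I\le\tau$. Assume the events of Lemmas 7 and 8, and the following two events.

- Every node has at least $\ell+I$ interactions in $(0,\tau]$. This has probability $1-o(1)$ by Chernoff's bound.
- If $k=1$ at time $4\tau$ and no flag changes in $(4\tau,5\tau]$, then there is no witness at time $5\tau$. This has probability at least $1-2/m$. Indeed, Lemmas 5 and 6 apply to the two accounts run from time $4\tau$ on the same schedule without flag changes.

By a union bound, all these events hold together with probability at least $1/1000$. We show that the block then ends in a quiet configuration.

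*There is exactly one tick after time $\tau$.* A counter becomes zero only in an interaction as responder. So a tick either occurs within the node's first $\ell$ interactions in the block, or is the last interaction of a run. Immunity ends within $I$ further interactions. Since the only run starts after time $2\tau$, no node is immune at time $\tau$.

Let $v$ be the node of the run, and let $t^*\in(2\tau,3\tau]$ be the time at which the run ends. The node $v$ is not immune when the run starts, so it resets its counter and ticks at time $t^*$. There is no other tick in $(\tau,6\tau]$. By Lemma 7(b), all timers are at most $R$ from time $3\tau/2$ until just before $t^*$. Hence no flag changes in $(3\tau/2,t^*)$.

*There is one fixed leader from time $4\tau$ on.* Suppose first that line 4 applies at time $t^*$. Then $v$ is a leader with timer $2R$. By Lemma 7(a), all timers exceed $R$ at time $t^*+\tau_1$. No other node is immune, so by then all other flags have been lowered by line 5. By Lemma 7(b), all timers are at most $R$ from time $t^*+\tau_2\le4\tau$ to the end of the block. By Lemma 7(c), $v$ is immune up to time $t^*+\tau_2$. So $v$ keeps its flag and is the only leader.

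Suppose instead that line 4 does not apply. Then the timer of $v$ was at most $1$ just before the step at $t^*$. By Lemma 7(a), all timers were below $R$ at the moment $\tau_1$ time units before that, which is no earlier than $3\tau/2$. At that moment there was no witness, so $k=1$ by Lemma 6. No timer exceeds $R$ in the rest of the block, and no flag changes.

*The alarm stops.* In both cases $k=1$ at time $4\tau$ and no flag changes in $(4\tau,6\tau]$. So there is no witness at time $5\tau$, and by Lemma 4 none appears later in the block. Lemma 7(b) with $j=0$ shows that all timers are zero at time $6\tau$. The configuration is quiet, and it is stable by Lemma 6.

Each block thus ends in a stable configuration with probability at least $1/1000$, whatever happened before it. The probability of not having stabilized by time $t$ is at most $(0.999)^{\lfloor t/(6\tau)\rfloor}$, and the theorem follows. ∎
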